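# Sharp gap-free error bounds for the randomized generalized low rank approximations of matrices algorithm

Claude

*Autonomous unpublished manuscript*

**Summary**

The method of generalized low rank approximations of matrices (GLRAM) compresses a collection of matrices with two common projections. For its randomized version, Li and Wu bounded the excess of the normalized error over the optimum by $\sin\alpha+\sin\beta$, where $\alpha,\beta$ are the largest angles between the computed and the optimal subspaces. We strengthen this theorem in three ways. First, under the same hypotheses, we determine the exact worst-case excess, which is at most $\frac{1+\sqrt2}{2}(\sin^2\alpha+\sin^2\beta)$. Second, we prove a relative error bound that needs no singular value gap. If one iteration starts at an angle $\beta<\pi/2$ from an optimal right subspace, and its inner problems are solved within factors $\kappa$ and $\omega$, then its squared error is within an explicit factor $\Lambda$ of the optimum. For rank at least two and at least four matrices, this factor is the smallest possible for every $\beta,\kappa,\omega$. Third, for tensors of any order, we bound the error of one warm-started iteration by a factor that depends only on the inner accuracy and on the product of the cosines of the starting angles.

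**KEYWORDS**

generalized low rank approximations of matrices, higher-order orthogonal iteration, principal angles, randomized singular value decomposition, relative error

## 1 | INTRODUCTION

Images and other two-dimensional data are often compressed by projecting their rows and columns onto two small subspaces. GLRAM [2] finds these subspaces by alternating singular value decompositions (SVDs). It is the two-factor case of the higher-order orthogonal iteration (HOOI) for Tucker approximation [3]. To lower the cost, Li and Wu [1] replaced the SVD with the randomized SVD (RSVD) [4], which gives the RGLRAM algorithm.

Their comparison of reconstruction errors [1, Theorem 4] is linear in the subspace angles. It is also absolute, so it can far exceed the optimal error when the data compress well. Its corollary [1, Corollary 1] removes the angles, but requires singular value gaps.

Several related guarantees are known. With $d$ compressed modes, the truncated higher-order SVD and its sequential variant give a squared error within a factor $d$ of the optimum [5], and randomized versions were analyzed in [6]. Fahrbach and Ghadiri [7] showed that for $d\ge3$ this factor is tight even if HOOI is run afterwards. Xu [8] and Li, Wang, and Yang [9] proved convergence of HOOI to stationary points under gap conditions.

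The closest work on warm starts is that of Luo, Raskutti, Yuan, and Zhang [10]. For order three, they assume starting angles of at most $\pi/4$ and a signal strength of at least $20+28\sqrt2$ times a restricted norm of the noise. They then bound the distance to the signal by a multiple of that norm. For a single matrix, the structural bound of Halko, Martinsson, and Tropp [4, Theorem 9.1] gives the factor $\sec^2\beta$ without a gap. That factor fails for a collection of matrices, as Theorem 4 below shows.

In this article, we first find the exact form of the bound of Li and Wu (Theorem 2). We then prove our main result, a relative bound (Theorem 3). For the $t$th iteration it implies

$$
\widetilde{\mathrm{NMSE}}{}^{(t)}_G\le \max\{\kappa,\omega\}\left(1+\sqrt2\,\sin\alpha_t\tan\beta_{t-1}+2\tan^2\beta_{t-1}\right)\mathrm{NMSE}_G. \tag{1}
$$

Here $\kappa,\omega\ge1$ measure the accuracy of the inner solves. The angle $\beta_{t-1}<\pi/2$ separates the previous right subspace from the optimal one, and $\alpha_t$ does the same for the new left subspace. Replacing $\sin\alpha_t$ by $1$ gives an a priori bound. Theorem 4 proves sharpness of the constant behind (1), and Theorem 5 treats tensors of arbitrary order. None of these results assumes a gap, a signal strength, or decaying singular values.

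Section 2 reviews the algorithms, and Section 3 contains the results and proofs. Section 4 evaluates the bounds, and Section 5 concludes. Table 1 lists our notation.

**TABLE 1** Notation

| Notation | Description |
|---|---|
| $A_1,\dots,A_N\in\mathbb R^{r\times c}$ | Data matrices, not all zero |
| $l$ | Reduced dimension, $1\le l<\min\{r,c\}$ |
| $\theta(X,Y)$ | Largest principal angle between the ranges of $X$ and $Y$ |
| $P^\perp$ | $I-P$, for an orthogonal projector $P$ |
| $\operatorname{tail}(G)$ | $\sum_{j>l}\sigma_j^2(G)$ |
| $X\succeq Y$ | $X-Y$ is positive semidefinite |

## 2 | GLRAM AND ITS RANDOMIZED VERSION

A *pair* $(L,R)$ consists of matrices $L\in\mathbb R^{r\times l}$ and $R\in\mathbb R^{c\times l}$ with orthonormal columns. Its reconstruction error is

$$
\mathcal E(L,R)=\sum_{i=1}^N\|A_i-LL^TA_iRR^T\|_F^2 ,
$$

and its normalized mean square error (NMSE) is $\mathcal E(L,R)/\sum_i\|A_i\|_F^2$. A pair is *optimal* if it minimizes $\mathcal E$ globally, and $\mathrm{NMSE}_G$ denotes the optimal NMSE.

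Starting from an orthonormal $R_0$, one iteration computes $\tilde L$ and then $\tilde R$ from the $l$ dominant left singular vectors of

$$
G_L=[A_1R_0,\dots,A_NR_0],\qquad G_R=[A_1^T\tilde L,\dots,A_N^T\tilde L].
$$

GLRAM computes these vectors exactly, whereas RGLRAM uses RSVD. We write $(\tilde L_t,\tilde R_t)$ for the $t$th RGLRAM iterate and $\widetilde{\mathrm{NMSE}}{}^{(t)}_G$ for its NMSE. For $\kappa,\omega\ge1$, put

$$
\begin{aligned}
d_L&=\|(I-\tilde L\tilde L^T)G_L\|_F^2-\kappa\operatorname{tail}(G_L),\\
d_R&=\|(I-\tilde R\tilde R^T)G_R\|_F^2-\omega\operatorname{tail}(G_R).
\end{aligned}\tag{2}
$$

We call $(\tilde L,\tilde R)$ a *$(\kappa,\omega)$-sweep from $R_0$* if $d_L\le0$ and $d_R\le0$. Thus an exact GLRAM iteration is a $(1,1)$-sweep. The result to be improved reads as follows.

**Theorem 1** ([1, Theorem 4]). *If $(L,R)$ is optimal, then*

$$
|\widetilde{\mathrm{NMSE}}{}^{(t)}_G-\mathrm{NMSE}_G|\le\sin\theta(L,\tilde L_t)+\sin\theta(R,\tilde R_t).
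$$

We use two standard facts besides the basic properties of principal angles [11]. By the Eckart–Young theorem, $\|P^\perp G\|_F^2\ge\operatorname{tail}(G)$ for every orthogonal projector $P$ of rank $l$. By Haynsworth's formula [12], the number of negative eigenvalues of a symmetric block matrix equals that of an invertible diagonal block plus that of its Schur complement.

## 3 | THEORETICAL ANALYSIS

### 3.1 | The exact absolute bound

We begin with the quantities in Theorem 1. Quadratic dependence on an angle is familiar for Ritz values [13], and the optimality conditions for Tucker approximation were studied in [14]. The next theorem gives an exact inequality for all angles. Set

$$
C=\cos\alpha\cos\beta,\quad S=\sin\alpha\sin\beta,\quad T=1-C^2-S^2,\quad
\Phi(\alpha,\beta)=\frac{T+\sqrt{T^2+4S^2}}2 .
$$

**Theorem 2.** *Let $(L,R)$ be optimal with NMSE $\nu$, and let $(\tilde L,\tilde R)$ be any pair, with NMSE $\tilde\nu$. Put $\alpha=\theta(L,\tilde L)$ and $\beta=\theta(R,\tilde R)$. Then*

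$$
\sqrt{1-\tilde\nu}\ \ge\ \max\left\{0,\ C\sqrt{1-\nu}-S\sqrt{\min\{\nu,1-\nu\}}\right\}, \tag{3}
$$

$$
0\le\tilde\nu-\nu\le\Phi(\alpha,\beta)\le\frac{1+\sqrt2}{2}\,(\sin^2\alpha+\sin^2\beta). \tag{4}
$$

*For every $l$, all $\alpha,\beta\in[0,\pi/2]$, and every $\nu\in[0,1)$, equality holds in (3) for some single matrix of suitable size. For a suitable $\nu$, equality $\tilde\nu-\nu=\Phi(\alpha,\beta)$ holds as well.*

*Proof.* Normalize so that $\sum_i\|A_i\|_F^2=1$. Choose coordinates in which $L$ and $R$ consist of the first $l$ unit vectors, and write

$$
A_i=\begin{bmatrix}M_i&A_i^{12}\\A_i^{21}&A_i^{22}\end{bmatrix},\qquad m^2=\sum_i\|M_i\|_F^2=1-\nu>0 .
$$

By optimality, $L$ spans an invariant subspace of $\sum_iA_iRR^TA_i^T$, and likewise for $R$. Hence $\sum_iA_i^{21}M_i^T=0$ and $\sum_iM_i^TA_i^{12}=0$.

For $X\in\mathbb R^{(r-l)\times l}$ and $Y\in\mathbb R^{(c-l)\times l}$, let

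$$
L_X=\begin{bmatrix}I\\X\end{bmatrix}(I+X^TX)^{-1/2},\qquad R_Y=\begin{bmatrix}I\\Y\end{bmatrix}(I+Y^TY)^{-1/2}.
$$

Then $L_X^TA_iR_Y=(I+X^TX)^{-1/2}Z_i(I+Y^TY)^{-1/2}$, where

$$
Z_i=M_i+X^TA_i^{21}+A_i^{12}Y+X^TA_i^{22}Y .
$$

The two optimality conditions give $\sum_i\langle M_i,Z_i\rangle=m^2+b(X,Y)$, with $b(X,Y)=\sum_i\langle M_i,X^TA_i^{22}Y\rangle$. The Cauchy–Schwarz inequality therefore yields

$$
\Big(\sum_i\|L_X^TA_iR_Y\|_F^2\Big)^{1/2}\ge\frac{m^2+b(X,Y)}{m\sqrt{(1+\|X\|_2^2)(1+\|Y\|_2^2)}} . \tag{5}
$$

The left side is at most $m$. Taking $\|X\|_2=\|Y\|_2=1$ gives $b(X,Y)\le m^2$, so bilinearity gives $|b(X,Y)|\le m^2\|X\|_2\|Y\|_2$ in general. The Cauchy–Schwarz inequality also gives $|b(X,Y)|\le m\sqrt\nu\,\|X\|_2\|Y\|_2$.

If $\alpha,\beta<\pi/2$, then $\tilde L$ and $\tilde R$ have the ranges of some $L_X$ and $R_Y$ with $\|X\|_2=\tan\alpha$ and $\|Y\|_2=\tan\beta$. Thus (5) proves (3). If either angle is $\pi/2$, then (3) is trivial.

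By (3), $\sqrt{1-\tilde\nu}\ge Cm-Sy\ge0$ for some $y\in[0,\sqrt\nu]$. Consequently,

$$
\tilde\nu-\nu\le m^2-(Cm-Sy)^2. \tag{6}
$$

This quadratic form in $(m,y)$ has trace $T$ and determinant $-S^2$, so its largest eigenvalue is $\Phi$. Since $m^2+y^2\le1$, we obtain $\tilde\nu-\nu\le\Phi$. Both $T=\sin^2\alpha\cos^2\beta+\cos^2\alpha\sin^2\beta$ and $2S$ are at most $\sin^2\alpha+\sin^2\beta$, which completes (4).

For sharpness, let $m=\sqrt{1-\nu}$ and $0\le y\le\sqrt{\min\{\nu,1-\nu\}}$. Take

$$
A_1=l^{-1/2}\operatorname{diag}(mI_l,\,-yI_l,\,\dots),
$$

where the remaining entries have modulus at most $m$ and make $\|A_1\|_F=1$. The first $l$ unit vectors are optimal on both sides. With $\tilde L^T=[\cos\alpha\,I_l,\sin\alpha\,I_l,0]$ and $\tilde R^T=[\cos\beta\,I_l,\sin\beta\,I_l,0]$, we have $\sqrt{1-\tilde\nu}=|Cm-Sy|$. A suitable $y$ gives equality in (3).

Finally, the form (6) has a unit maximizer with $m\ge y\ge0$, because $CS\ge0$ and $1-C^2\ge-S^2$. Using this maximizer and $\nu=y^2$ gives $\tilde\nu-\nu=\Phi$. ∎

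*Remark 1.* By (6), $\Phi\le1$. Hence $\Phi^2=T\Phi+S^2\le1-C^2\le\sin^2\alpha+\sin^2\beta$, and Theorem 2 implies Theorem 1 for all angles. Letting $\alpha=\beta\to0$ shows that $(1+\sqrt2)/2$ cannot be lowered.

### 3.2 | A relative bound for one iteration

Theorem 2 is final for arbitrary pairs. To obtain a relative bound, we must use how the iterates are computed.

Fix $\kappa,\omega\ge1$ and $\beta\in[0,\pi/2)$, and write $\tau=\tan\beta$. For $\lambda>\max\{\omega,1+\tau^2\}$, define

$$
g=1-\frac{\tau^2}{\lambda-1}\in(0,1],\qquad \mu=\frac{1+\tau^2}{g},
$$

$$
\chi(\lambda)=\frac1g\left(1-\frac{\kappa(1+\tau^2)}{\lambda}\right),\qquad
\phi(\lambda)=1-\frac\kappa\lambda-\frac{\tau^2}{\lambda-1}-\frac{\kappa\tau^2}{\lambda-\omega}.
$$

Let $\psi_\alpha=\chi\cos^2\alpha+\phi\sin^2\alpha$ and $\lambda_0=\max\{\omega,\kappa(1+\tau^2)\}$. Our constant is

$$
\Lambda(\alpha,\beta,\kappa,\omega)=\inf\{\lambda>\lambda_0:\ \psi_\alpha(\lambda)\ge0\}. \tag{7}
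$$

We note the identity

$$
\chi(\lambda)=\Big(1-\frac1\lambda\Big)\Big(1-\frac{(\kappa-1)(1+\tau^2)}{\lambda-1-\tau^2}\Big)=\frac{\lambda-1-\mu(\kappa-1)}{\lambda}. \tag{8}
$$

On $(\lambda_0,\infty)$, both $\chi$ and $\phi$ increase to $1$, and $\chi>0$. Since $\psi_\alpha$ is affine in $\sin^2\alpha$, it follows that

$$
\lambda>\Lambda(\alpha,\beta,\kappa,\omega)\quad\Longrightarrow\quad\psi_{\alpha'}(\lambda)\ge0\ \text{ for all }\alpha'\in[0,\alpha]. \tag{9}
$$

If $\beta>0$, then $\phi$ is negative just above $\lambda_0$. In that case $\Lambda(\pi/2,\beta,\kappa,\omega)$ is the unique root in $(\lambda_0,\infty)$ of

$$
\frac\kappa\lambda+\tan^2\beta\left(\frac1{\lambda-1}+\frac\kappa{\lambda-\omega}\right)=1 . \tag{10}
$$

**Theorem 3.** *Let $(L,R)$ be any pair, for instance an optimal one. Let $(\tilde L,\tilde R)$ be a $(\kappa,\omega)$-sweep from $R_0$. If $\theta(R,R_0)\le\beta<\pi/2$ and $\theta(L,\tilde L)\le\alpha\le\pi/2$, then*

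$$
\mathcal E(\tilde L,\tilde R)\le\Lambda(\alpha,\beta,\kappa,\omega)\,\mathcal E(L,R). \tag{11}
$$

*More generally, under the same angle conditions but with no assumption on the signs of $d_L,d_R$, every $\lambda>\Lambda$ satisfies*

$$
\mathcal E(\tilde L,\tilde R)\le\lambda\,\mathcal E(L,R)+\mu\,d_L+d_R. \tag{12}
$$

The proof introduces a multiplier for the accuracy constraint, as in the S-procedure, and reduces everything to the following two-dimensional statement.

**Lemma 1.** *Let $\lambda>\max\{\omega,1+\tau^2\}$ and $\alpha'\in(0,\pi/2]$. With $v=(0,1)^T$ and $w=(\sin\alpha',\cos\alpha')^T$, put*

$$
D=\lambda ww^T-vv^T,\qquad F=\operatorname{diag}(\lambda-\omega,\lambda-1),\qquad J=\cos^2\beta\,D^{-1}+\sin^2\beta\,F^{-1}.
$$

*(i) The matrix $J$ is invertible, and $H:=J^{-1}=zz^T-\mu vv^T$ for a vector $z$ with $z_1\ne0$. The number $\|z\|_2^2-\kappa\mu$ has the sign of $\psi_{\alpha'}(\lambda)$.*

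*(ii) For all $x,y\in\mathbb R^2$ and $\beta'\in[0,\beta]$, the vector $h=x\cos\beta'+y\sin\beta'$ satisfies*

$$
x^TDx+y^TFy\ge h^THh. \tag{13}
$$

*Proof.* Write $a=\sin^2\alpha'$ and $\zeta=\cot\alpha'$, and let

$$
\rho=\frac1{\lambda a}+\frac{\tau^2}{\lambda-\omega}+\zeta^2\,\frac{1-g}g>0 .
$$

We have $\det D=-\lambda a$, and

$$
D^{-1}=\begin{bmatrix}\frac1{\lambda a}-\zeta^2&\zeta\\ \zeta&-1\end{bmatrix},\qquad
(1+\tau^2)J=\begin{bmatrix}\rho-\zeta^2/g&\zeta\\ \zeta&-g\end{bmatrix}.
$$

The last determinant is $-g\rho<0$. Inversion gives $H=zz^T-\mu vv^T$ with $z=\sqrt{(1+\tau^2)/\rho}\,(1,\zeta/g)^T$. Using $a\zeta^2=1-a$, we obtain

$$
\frac{a\rho}{\mu}\left(\|z\|_2^2-\kappa\mu\right)=ag+\frac{1-a}g-\kappa a\rho=a\,\phi(\lambda)+(1-a)\,\chi(\lambda).
$$

This proves (i).

Since $1/a=1+\zeta^2$, we have

$$
F^{-1}-D^{-1}=\begin{bmatrix}\frac1{\lambda-\omega}-\frac1\lambda+\zeta^2\frac{\lambda-1}\lambda&-\zeta\\-\zeta&\frac\lambda{\lambda-1}\end{bmatrix}.
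$$

Its determinant is $\frac\lambda{\lambda-1}\big(\frac1{\lambda-\omega}-\frac1\lambda\big)>0$, so it is positive definite. Put $K=\operatorname{diag}(D,F)$ and $V=[\cos\beta'\,I_2,\ \sin\beta'\,I_2]$. Then

$$
J-VK^{-1}V^T=(\sin^2\beta-\sin^2\beta')(F^{-1}-D^{-1})\succeq0 .
$$

Each of $K$ and $J$ has exactly one negative eigenvalue. Applying Haynsworth's formula to $\begin{bmatrix}K&V^T\\V&J\end{bmatrix}$ with pivot $K$ shows that this block matrix has exactly one as well. With pivot $J$, the formula then gives $K-V^THV\succeq0$, which is (13). ∎

*Proof of Theorem 3.* It suffices to prove (12), since (11) follows by letting $\lambda\downarrow\Lambda$. Let $P=LL^T$, $\tilde P=\tilde L\tilde L^T$, and $Q=RR^T$. We have

$$
\mathcal E(\tilde L,\tilde R)=\sum_i\|\tilde P^\perp A_i\|_F^2+\|(I-\tilde R\tilde R^T)G_R\|_F^2 .
$$

Because $\operatorname{tail}(G_R)\le\|Q^\perp G_R\|_F^2$, it follows that

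$$
\mathcal E(\tilde L,\tilde R)\le U+d_R,\qquad U:=\sum_i\left(\|\tilde P^\perp A_i\|_F^2+\omega\|\tilde PA_iQ^\perp\|_F^2\right). \tag{14}
$$

Put $\mathbf D=\lambda P^\perp-\tilde P^\perp$ and $\mathbf F=(\lambda-\omega)\tilde P+(\lambda-1)\tilde P^\perp$. Then $\mathbf F$ is positive definite, and

$$
\lambda\mathcal E(L,R)-U=\sum_i\left(\operatorname{tr}(QA_i^T\mathbf DA_i)+\operatorname{tr}(Q^\perp A_i^T\mathbf FA_i)\right). \tag{15}
$$

The principal vectors of $L$ and $\tilde L$ split $\mathbb R^r$ into the following mutually orthogonal subspaces, each invariant under $P$ and $\tilde P$. We define a block diagonal matrix $\mathbf H$ on them.

- On the intersection of the two ranges, $\mathbf D=0$. Set $\mathbf H=0$.
- On the subspace $\mathcal N$ orthogonal to both ranges, $\mathbf D=\mathbf F=(\lambda-1)I$. Set $\mathbf H=(\lambda-1)I$.
- Each nonzero principal angle $\alpha'\le\alpha$ gives a plane. In a suitable orthonormal basis of it, $\tilde P^\perp=vv^T$ and $P^\perp=ww^T$, so $\mathbf D=D$ and $\mathbf F=F$ as in Lemma 1. Set $\mathbf H=H$.

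Inequality (13) holds on each of these subspaces. It therefore holds on $\mathbb R^r$ with $\mathbf D,\mathbf F,\mathbf H$.

Next we use the principal vectors of $R$ and $R_0$. After a change of basis, which leaves $G_LG_L^T$ unchanged, the $j$th column of $R_0$ is $x_j\cos\beta_j+y_j\sin\beta_j$ with $\beta_j\le\beta$. The $x_j$ form an orthonormal basis of the range of $Q$. The $y_j$ with $\beta_j>0$ are orthonormal vectors in the range of $Q^\perp$, and the other $y_j$ are zero. By (15) and (13),

$$
\lambda\mathcal E(L,R)-U\ge\sum_{i,j}\left(x_j^TA_i^T\mathbf DA_ix_j+y_j^TA_i^T\mathbf FA_iy_j\right)\ge\operatorname{tr}(G_L^T\mathbf HG_L). \tag{16}
$$

Let $W$ be the orthogonal projector onto the span of $\mathcal N$ and the vectors $z$, one from each plane. Like $\tilde P^\perp$, it has rank $r-l$. We claim that

$$
\mathbf H\succeq\mu(\kappa W-\tilde P^\perp).
$$

On the intersection, both sides vanish. On $\mathcal N$, the claim follows from (8) and $\chi(\lambda)>0$. On each plane, it follows from Lemma 1(i) and (9). The Eckart–Young theorem now gives

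$$
\operatorname{tr}(G_L^T\mathbf HG_L)\ge\mu\left(\kappa\operatorname{tail}(G_L)-\|\tilde P^\perp G_L\|_F^2\right)=-\mu\,d_L .
$$

Together with (14) and (16), this proves (12). ∎

**Corollary 1.** *For $0\le\alpha\le\pi/2$ and $0\le\beta<\pi/2$,*

$$
\Lambda(\alpha,\beta,\kappa,\omega)\le\max\{\kappa,\omega\}\left(1+\sqrt2\sin\alpha\tan\beta+2\tan^2\beta\right).
$$

*Hence (1) holds. For exact iterations, with $x=\sin^2\alpha\tan^2\beta$,*

$$
\Lambda(\alpha,\beta,1,1)=\max\left\{\sec^2\beta,\ 1+x+\sqrt{x^2+2x}\right\},\qquad
\Lambda(\tfrac\pi2,\beta,1,1)=\frac{1+\sqrt{1-\cos^4\beta}}{\cos^2\beta}. \tag{17}
$$

*Proof.* Let $a=\sin^2\alpha$ and $\lambda=\max\{\kappa,\omega\}(1+\delta)$, where $\delta>\sqrt{2a}\,\tau+2\tau^2$. Then $\lambda>\lambda_0$, and

$$
\chi(\lambda)\ge\frac{\delta-\tau^2}{1+\delta},\qquad\phi(\lambda)\ge\frac\delta{1+\delta}-\frac{2\tau^2}\delta .
$$

Thus $\delta(1+\delta)\psi_\alpha(\lambda)\ge\delta(\delta-2\tau^2)-2a\tau^2\ge0$, which proves the first claim. For $\kappa=\omega=1$, we have $\psi_\alpha(\lambda)=(\lambda-1)/\lambda-2x/(\lambda-1)$, and (17) follows. ∎

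### 3.3 | Sharpness of the relative bound

**Theorem 4.** *Let $l\ge2$, $N\ge4$, $\kappa,\omega\ge1$, $0<\alpha\le\pi/2$, and $0<\beta<\pi/2$. For every positive $\lambda'<\Lambda(\alpha,\beta,\kappa,\omega)$, there is an instance of Theorem 3 with $r=c=l+1$ and*

$$
\mathcal E(\tilde L,\tilde R)>\lambda'\mathcal E(L,R).
$$

*If $\alpha=\pi/2$, so that only the starting angle is restricted, then $(L,R)$ can be taken to be optimal.*

*Proof.* Let $e_j$ denote the unit coordinate vectors, and put $x_0=(\cos\beta,\sin\beta)^T$. We first construct matrices $B_1,B_2\in\mathbb R^{2\times2}$, an orthonormal basis $u,v$ of $\mathbb R^2$, and a unit vector $w$ with $\theta(v,w)\le\alpha$. Writing

$$
Y=\sum_iB_ix_0x_0^TB_i^T,\qquad \mathcal E_0=\sum_i\left((w^TB_ie_1)^2+\|B_ie_2\|_2^2\right),
$$

$$
U_0=\sum_i\left(\|B_i^Tv\|_2^2+\omega(u^TB_ie_2)^2\right),
$$

we require

$$
v^TYv\le\kappa\,\sigma_2(Y)\qquad\text{and}\qquad U_0>\lambda'\mathcal E_0. \tag{18}
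$$

Since $\Lambda\ge\max\{\omega,1+\tau^2\}$, there are three cases.

*Case 1: $\Lambda>\max\{\omega,1+\tau^2\}$.* Choose $\lambda$ with $\max\{\lambda',\omega,1+\tau^2\}<\lambda<\Lambda$ and $\alpha'\in(0,\alpha]$ such that $\psi_{\alpha'}(\lambda)<0$. If $\Lambda>\lambda_0$, take $\lambda>\lambda_0$ and $\alpha'=\alpha$. Otherwise $\Lambda=\kappa(1+\tau^2)$, so $\chi(\lambda)<0$ and a small $\alpha'$ works.

Take $u=e_1$ and $v,w,D,F,J,H,z$ from Lemma 1. Let $h_1=z/\|z\|_2$, and let $z'$ be a unit vector orthogonal to $z$. As $z_1\neq0$, we have $v^Tz'\ne0$. Hence there is $\eta\ge1$ with $1+(\eta-1)(v^Tz')^2=\kappa$. Put $h_2=\sqrt\eta\,z'$ and

$$
B_i=\left[\cos\beta\,D^{-1}Hh_i,\ \ \sin\beta\,F^{-1}Hh_i\right],\qquad i=1,2 .
$$

Then $B_ix_0=JHh_i=h_i$, so $\sigma_2(Y)=1$ and $v^TYv=\kappa$. As in (15),

$$
\lambda\mathcal E_0-U_0=\sum_ih_i^THJHh_i=\operatorname{tr}(HY)=\|z\|_2^2-\kappa\mu<0 .
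$$

*Case 2: $\Lambda=\omega$.* Take $B_1=ue_2^T$, $B_2=0$, and $w=v$. Then $v^TYv=0$, $\mathcal E_0=1$, and $U_0=\omega$.

*Case 3: $\Lambda=1+\tau^2$.* Take $B_1=\operatorname{diag}(n,1)$, $B_2=0$, $w=e_2$, and $u$ parallel to $B_1x_0$. Then $v^TYv=0$ and $\mathcal E_0=1$. As $n\to\infty$, we have $\theta(v,w)\to0$ and

$$
U_0\ge\frac{n^2}{n^2\cos^2\beta+\sin^2\beta}\to1+\tau^2 .
$$

Thus (18) can be met in every case. Now identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^{l+1}$. For a large $\xi$, let

$$
A_1=B_1\oplus0,\quad A_2=B_2\oplus0,\quad A_3=0\oplus\xi I_{l-1},\quad A_4=\xi e_3e_1^T,
$$

and let any further matrices be zero. Let $L$, $\tilde L$, and $R$ span the orthogonal complements of $w$, $v$, and $e_2$, respectively. Put $R_0=[x_0,e_3,\dots,e_{l+1}]$. The angle conditions hold, and $\mathcal E(L,R)=\mathcal E_0$.

We have $G_LG_L^T=Y\oplus Y'$ with $Y'\succeq\xi^2I$. For large $\xi$, therefore, $\operatorname{tail}(G_L)=\sigma_2(Y)$, and (18) gives $d_L\le0$. Moreover,

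$$
G_RG_R^T=\xi^2(I-e_2e_2^T)+\Big(\sum_iB_i^Tuu^TB_i\Big)\oplus0 .
$$

As $\xi\to\infty$, the smallest eigenvalue, which is $\operatorname{tail}(G_R)$, tends to $\sum_i(u^TB_ie_2)^2$. The largest tends to infinity. Hence some unit vector has Rayleigh quotient exactly $\omega\operatorname{tail}(G_R)$, and we let $\tilde R$ span its orthogonal complement. Then $d_R=0$ and $\mathcal E(\tilde L,\tilde R)\to U_0>\lambda'\mathcal E_0$. This proves the first assertion.

Finally, let $\alpha=\pi/2$. The root of (10) is continuous in $\beta$, so we may carry out the construction with a slightly smaller angle $\beta'<\beta$. Any optimal pair $(L_*,R_*)$ satisfies

$$
\xi^2\|R^T(I-R_*R_*^T)\|_F^2=\sum_{i=3,4}\|A_i(I-R_*R_*^T)\|_F^2\le\mathcal E(L_*,R_*)\le\mathcal E_0 .
$$

Thus $\theta(R,R_*)\to0$. For large $\xi$, we obtain $\theta(R_*,R_0)\le\beta$ and $\mathcal E(\tilde L,\tilde R)>\lambda'\mathcal E(L_*,R_*)$. ∎

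### 3.4 | Consequences for the randomized algorithm

Given a matrix $G$, RSVD draws a standard Gaussian matrix $\Omega$ with $l+p$ columns and forms $Y=(GG^T)^qG\Omega$. It returns the $l$ dominant left singular vectors of $P_YG$, where $P_Y$ projects onto the range of $Y$. Because (12) is linear in $d_L$ and $d_R$, we can pass to expectations without losing anything in the constant.

**Corollary 2.** *Run an RGLRAM iteration from $R_0$ with independent Gaussian matrices, $p\ge2$, and $q\ge0$. Suppose that $\theta(R,R_0)\le\beta<\pi/2$ for an optimal pair $(L,R)$. Let $\gamma\in(0,1]$ be a constant such that $\sigma_{l+1}\le\gamma\sigma_l$ almost surely for $G_L$ and $G_R$; the value $\gamma=1$ is always allowed. With $\kappa=1+\gamma^{4q}l/(p-1)$,*

$$
\mathbb E\,\mathcal E(\tilde L,\tilde R)\le\Lambda(\tfrac\pi2,\beta,\kappa,\kappa)\,\mathcal E(L,R)\le\kappa\left(1+\sqrt2\tan\beta+2\tan^2\beta\right)\mathcal E(L,R).
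$$

*Proof.* We recall the standard RSVD estimate [4, 15, 16]. If $\operatorname{rank}G<l$, the residual vanishes almost surely. Otherwise, split the SVD after $l$ terms as $G=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, and put $\Omega_j=V_j^T\Omega$.

The RSVD residual is at most $\|G-Z\|_F$ for every $Z$ of rank at most $l$ whose range lies in that of $Y$. The choice $Z=Y\Omega_1^\dagger\Sigma_1^{-2q}V_1^T$ gives

$$
\|G-Z\|_F^2=\|\Sigma_2\|_F^2+\|\Sigma_2^{2q+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2q}\|_F^2\le\operatorname{tail}(G)+\gamma^{4q}\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2 .
$$

The matrices $\Omega_1,\Omega_2$ are independent, and the mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^\dagger\|_F^2=l/(p-1)$. The expected squared residual is therefore at most $\kappa\operatorname{tail}(G)$.

With $\omega=\kappa$, this yields $\mathbb E\,d_L\le0$ and, by conditioning on $\tilde L$, also $\mathbb E\,d_R\le0$. Take expectations in (12) with $\alpha=\pi/2$, noting that $\mu$ is not random. Then let $\lambda\downarrow\Lambda$ and apply Corollary 1. ∎

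*Remark 2.* The experiments in [1] use $p=0$, which Corollary 2 does not cover. Theorem 3 still applies to each run, with the values of $\kappa$ and $\omega$ that occur.

*Remark 3.* Suppose that iteration $t$ is a $(\kappa_t,\omega_t)$-sweep, and put $k_t=\max\{\kappa_t,\omega_t\}$. Theorem 3 with the previous iterate as $(L,R)$ and $\beta=0$ shows that the error grows by at most the factor $k_t$. Hence $\widetilde{\mathrm{NMSE}}{}^{(t)}_G/\prod_{j\le t}k_j$ is nonincreasing, and the NMSE values converge if $\sum_t(k_t-1)<\infty$. Unlike the condition in [1, Theorem 5], this one does not involve the progress made by the iteration.

### 3.5 | Tensors of arbitrary order

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d\times N}$, where $d\ge2$ and the first $d$ modes are compressed to ranks $l_1,\dots,l_d$. The case $d=2$ is GLRAM, and $N=1$ is the usual Tucker problem. Below, $P_k,Q_k,\tilde P_k$ are orthogonal projectors of rank $l_k$ acting in mode $k$. Projectors in different modes commute.

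A *$\kappa$-sweep of HOOI from $Q_2,\dots,Q_d$* chooses $\tilde P_1,\dots,\tilde P_d$ in turn so that

$$
\|\tilde P_k^\perp\mathcal G_k\|_F^2\le\kappa\min_{P_k}\|P_k^\perp\mathcal G_k\|_F^2,\qquad\mathcal G_k=\tilde P_1\cdots\tilde P_{k-1}Q_{k+1}\cdots Q_d\,\mathcal A .
$$

Our proof uses the orthogonal splitting of successive projections from [5]. Its comparison of projectors by the triangle inequality is in the spirit of [17].

**Theorem 5.** *Let $P_1,\dots,P_d$ be arbitrary, for instance optimal. Suppose that $\beta_k=\theta(P_k,Q_k)<\pi/2$ for $k\ge2$, and define $s\in[0,1)$ by $1-s^2=\prod_{k=2}^d\cos^2\beta_k$. Every $\kappa$-sweep satisfies*

$$
\|\mathcal A-\tilde P_1\cdots\tilde P_d\mathcal A\|_F^2\le\kappa\left(1+\frac{6s}{1-s}\right)\|\mathcal A-P_1\cdots P_d\mathcal A\|_F^2 . \tag{19}
$$

*For every $d$ and all such angles with $s>0$, the number $6$ cannot be replaced by one less than $1$.*

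*Proof.* Set $Q_1=P_1$ and $\beta_1=0$. With empty products equal to $I$, define

$$
\mathbf P_k=P_{k+1}\cdots P_d,\quad\mathbf Q_k=Q_{k+1}\cdots Q_d,\quad T_k=\tilde P_1\cdots\tilde P_k,\quad\Delta_k=T_{k-1}\tilde P_k^\perp .
$$

The $\Delta_k$ are mutually orthogonal projectors with sum $I-T_d$. Put $\mathcal Z=\mathbf P_0^\perp\mathcal A$ and $s_k=\|\mathbf P_k-\mathbf Q_k\|_2$. Cosines of principal angles multiply under tensor products, so $1-s_k^2=\prod_{j>k}\cos^2\beta_j$. In particular, $s_k\le s_0=s$.

Since $\mathbf Q_k+\mathbf P_k^\perp\succeq(1-s_k)I$, the definition of a sweep gives

$$
\begin{aligned}
(1-s_k)\|\Delta_k\mathcal A\|_F^2&\le\|\Delta_k\mathbf Q_k\mathcal A\|_F^2+\|\Delta_k\mathbf P_k^\perp\mathcal A\|_F^2\\
&\le\kappa\left(\|T_{k-1}P_k^\perp\mathbf Q_k\mathcal Z\|_F^2+\|\Delta_k\mathbf P_k^\perp\mathcal Z\|_F^2\right).
\end{aligned}
$$

We could replace $\mathcal A$ by $\mathcal Z$ because $P_k^\perp\mathbf P_0=\mathbf P_k^\perp\mathbf P_0=0$. Let $a_k=\|T_{k-1}Q_k^\perp\mathbf Q_k\mathcal Z\|_F$ and $b_k=\|\Delta_k\mathbf Q_k^\perp\mathcal Z\|_F$. The triangle inequality yields

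$$
\frac{\|\Delta_k\mathcal A\|_F^2}{\kappa}\le\frac{(a_k+\sin\beta_k\|\mathcal Z\|_F)^2+(b_k+s_k\|\Delta_k\mathcal Z\|_F)^2}{1-s_k}. \tag{20}
$$

We need three sums. First, the right side of

$$
T_{k-1}\mathbf Q_{k-1}^\perp=T_{k-1}Q_k^\perp\mathbf Q_k+\Delta_k\mathbf Q_k^\perp+T_k\mathbf Q_k^\perp
$$

consists of mutually orthogonal projectors. Telescoping gives $\sum_k(a_k^2+b_k^2)=\|\mathbf Q_0^\perp\mathcal Z\|_F^2\le\|\mathcal Z\|_F^2$. Second, $\sum_k\|\Delta_k\mathcal Z\|_F^2\le\|\mathcal Z\|_F^2$. Third,

$$
\sum_k\frac{\sin^2\beta_k}{1-s_k}\le(1+s)\sum_k\frac{\tan^2\beta_k}{1-s_k^2}=(1+s)\sum_k\left(\frac1{1-s_{k-1}^2}-\frac1{1-s_k^2}\right)=\frac{s^2}{1-s}.
$$

Summing (20) and applying the triangle inequality in $\mathbb R^{2d}$, we obtain

$$
\|\mathcal A-T_d\mathcal A\|_F\le\sqrt\kappa\,\frac{1+\sqrt2\,s}{\sqrt{1-s}}\,\|\mathcal Z\|_F .
$$

Now (19) follows from $(1+\sqrt2\,s)^2\le1+5s$.

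For the lower bound, take $\kappa=1$, $N=2$, and all ranks equal to one. Let $x_0$ and $x_1$ be the tensor products of unit vectors spanning the ranges of $Q_2,\dots,Q_d$ and $P_2,\dots,P_d$, respectively. Let $x$ be an eigenvector of $x_0x_0^T-x_1x_1^T$ for the eigenvalue $-s$. Since $0<s<1$, it is not orthogonal to $x_0$, and we scale it so that $x^Tx_0=1$.

Let the two slices of $\mathcal A$ be $e_1\otimes x$ and $e_2\otimes x_0$. The choices $\tilde P_1=e_2e_2^T$ and $\tilde P_k=Q_k$ for $k\ge2$ form an exact sweep, with squared error $\|x\|_2^2$. With $P_1=e_1e_1^T$, the comparison error is

$$
\|x\|_2^2+(x^Tx_0)^2-(x^Tx_1)^2=(1-s)\|x\|_2^2 .
$$

The ratio of the two errors is $1+s/(1-s)$. ∎

*Remark 4.* In this example, the sweep ends at a fixed point of the iteration. If we take $x=x_1/\sqrt{1-s^2}$ instead, the comparison projectors are optimal and the ratio is $1/(1-s^2)$. Multiplying the second slice by $1+\varepsilon$ removes the tie in the first step. Thus no number of further iterations can remove the dependence on the starting angles.

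## 4 | NUMERICAL ILLUSTRATIONS

We only evaluate the formulas of Section 3; no new experiments were run.

**Example 1.** For the third iteration on the Images2 data, [1, Table 8] reports an excess NMSE of $8.31\times10^{-12}$, while Theorem 1 gives $1.78\times10^{-5}$. Treating the reference solution as optimal, as is done there, (4) gives a bound below $3.9\times10^{-10}$.

**Example 2.** Table 2 lists the factors (17). An exact iteration beats the factor $2$ of the truncated higher-order SVD whenever $\tan\beta<1/2$. For $l\ge2$ and $N\ge4$, Theorem 4 shows that this threshold is exact. By (19), an exact HOOI sweep has a factor below $2$ for every order $d$ as soon as $s<1/7$.

**TABLE 2** Relative error factors for one exact iteration

| $\tan\beta$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| $\Lambda(\pi/2,\beta,1,1)$ | 1.0142 | 1.1518 | 2 | 3.7321 |
| $\Lambda(\beta,\beta,1,1)$ | 1.0001 | 1.0142 | 1.3702 | 2.6180 |

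## 5 | CONCLUDING REMARKS

We have replaced the linear error bound of Li and Wu by its exact form. We have also shown that one inexact iteration, started at an angle less than $\pi/2$ from an optimal right subspace, satisfies a relative error bound without any spectral assumption. For $l\ge2$ and $N\ge4$, equation (10) gives the best constant in terms of that angle and the inner accuracies. A bound of the same kind holds for HOOI, with constants independent of the order.

Three constants remain undetermined. For $\alpha<\pi/2$, we proved sharpness of $\Lambda$ among all comparison pairs, and optimal pairs may admit a smaller value. Theorem 4 concerns the class of all $(\kappa,\omega)$-sweeps, so it does not show that the Gaussian expectation bound is sharp. Finally, the best constant in (19) is located only between $1$ and $6$.
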